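# Closest Ultrametrics and Closest Tree Metrics under Multiplicative Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given positive dissimilarities between $n$ species, not necessarily forming a metric, we look for the ultrametric or tree metric of least net multiplicative distortion. Di Summa, Pritchard and Sanità obtained approximation ratio $O(\log n)$ for ultrametrics, whether or not distances may be contracted. We ask what the freedom to contract is worth.

When contraction is allowed, we give randomized algorithms with ratio $O(\log^{1/4} n)$ for ultrametrics and $O(\log^{1/2} n)$ for tree metrics. Unless NP has randomized quasi-polynomial time algorithms, the best exponent of $\log n$ for tree metrics is exactly $1/2$ with contraction and exactly $1$ without it. Under the same assumption, when contraction is allowed, tree metric fitting cannot be reduced to ultrametric fitting with constant loss. This contrasts with additive distortion.

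*Keywords:* ultrametric, tree metric, approximation algorithm, hardness of approximation

## 1. Introduction

A distance function on a finite set $V$ is a *tree metric* if it is given by path lengths in an edge-weighted tree whose nodes include $V$. An *ultrametric* is a distance function $u$ with $u_{ij}\le\max\{u_{il},u_{lj}\}$ for all $i,j,l\in V$. Every ultrametric is a tree metric. In phylogenetics, ultrametrics describe evolution at a common rate, while tree metrics let the rate vary between lineages.

Measured distances fit neither model exactly, so one looks for the best fit. For additive errors, the standard approach is to solve the ultrametric problem and transfer the result to trees at the price of a constant factor [1, 2]. We show that for multiplicative errors the two models behave differently.

### 1.1. Problem description

The input is a positive rational $d_e$ for each pair $e\in\binom V2$, where $|V|=n$. The triangle inequality is not assumed. The *net multiplicative distortion* of a positive distance function $y$ is
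$$\operatorname{dist}(d,y)=\sum_e\max\{y_e/d_e,\ d_e/y_e\}.$$
Closest-Ultrametric$^\times$ asks to minimize it over ultrametrics, and Closest-Tree$^\times$ over tree metrics. This is the *unrestricted* model. Following [3], a subscript $\geqslant$ denotes the *non-contractive* model, in which $y\ge d$ is required.

Algorithms run in polynomial time, and the ratio of a randomized algorithm refers to its expected cost. As usual, we ignore the negligible numerical error in solving convex programs. We write $\log$ for the base-2 logarithm.

### 1.2. Our results and techniques

The algorithms of [3] achieve $O(\log n)$ for ultrametrics in both models, but the lower bounds there concern only the non-contractive one. We ask whether allowing contraction lowers the exponent of $\log n$. The results are as follows.

| Problem | Randomized ratio | Hard to approximate within |
|---|---|---|
| Closest-Ultrametric$^\times$ | $O(\log^{1/4}n)$ | any constant |
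| Closest-Tree$^\times$ | $O(\log^{1/2}n)$ | $\log^{1/2-\varepsilon}n$ |
| Closest-Tree$^\times_\geqslant$ | $O(\log n)$ | $\log^{1-\varepsilon}n$ |

The first hardness result assumes the Unique Games Conjecture. The other two hold for every fixed $\varepsilon>0$, assuming that NP has no randomized quasi-polynomial time algorithms. We also show that the linear program of [3] has integrality gap $\Theta(\sqrt{\log n})$ in the unrestricted model; its non-contractive gap is $\Theta(\log n)$ [3].

Di Summa et al. asked whether the reduction from trees to ultrametrics has a multiplicative analogue. Under the second assumption above, the first two rows give a negative answer in the unrestricted model.

The algorithms are short. We round a relaxation so that expansion grows by a factor $\zeta$ while contraction grows only by a constant. Dividing all distances by $\sqrt\zeta$ then balances the two losses.

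Most of the work is in the hardness for trees. We encode a 3-coloring instance at many scales of a series-parallel graph. A proper coloring lets us lay the whole graph on a line while keeping certain pairs apart. If every coloring is far from proper, then at a typical scale a tree must either deviate from an evenly spaced layout or bring many of these pairs very close. A submartingale argument adds up the two costs over all scales.

### 1.3. Related work

Harb, Kannan and McGregor [4] gave ratio $O(\log\frac{d_{\max}}{d_{\min}}\log n)$ for ultrametrics. The bound $O(\log n)$ of [3] is the best earlier one that we know. If $d$ is a metric, a constant ratio follows from Abraham, Bartal and Neiman [5]; our hard instances are not metrics. Constant-loss reductions from trees to ultrametrics are known for $\ell_p$ error [1, 2] and for the number of disagreements [6]. For *maximum* multiplicative distortion, see [7].

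Our ultrametric algorithm combines layers as in [3]. Layered semidefinite programs were used for hierarchical clustering by Charikar and Chatziafratis [8]. To round one layer, we use a theorem that comes from the work of Arora, Rao and Vazirani, of Lee, and of Chawla, Gupta and Räcke, in the form given in [9]. The tree algorithms are direct applications of the embedding of Fakcharoenphol, Rao and Talwar [10].

Gupta, Newman, Rabinovich and Sinclair [11] showed that recursive series-parallel graphs force logarithmic stretch in dominating trees. Gupta, Talwar and Witmer [12] placed a Max-Cut instance in every cell of such a graph to prove constant-factor hardness for Sparsest Cut. Our construction uses their recursive pattern. Decoding a coloring from three translates at a random location resembles a step of Guruswami and Sinop [13].

## 2. Rescaling and SDP formulation

Let $A(y)=\sum_e y_e/d_e$ and $B(y)=\sum_e d_e/y_e$. Then $\max\{A(y),B(y)\}\le\operatorname{dist}(d,y)\le A(y)+B(y)$, which gives the following.

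**Observation 1** (Rescaling)**.** *For every $\zeta>0$, we have $\operatorname{dist}(d,y/\sqrt\zeta)\le\sqrt\zeta\,\big(A(y)/\zeta+B(y)\big)$.*

For the lower bounds, we need to weight expansion and contraction separately. Given non-negative weights $a_e,b_e$, write
$$a(y)=\sum_e a_ey_e,\qquad b(y)=\sum_e b_e/y_e.$$

**Lemma 2** (Weights)**.** *Let $R\ge1$ and $\lambda=n^2R^2$. Suppose that $a$ and $b$ have disjoint supports and that all nonzero weights are at least $1/R$. Set $d_e=1/(\lambda a_e)$ if $a_e>0$, $d_e=\lambda b_e$ if $b_e>0$, and $d_e=1$ otherwise. Then every $y$ satisfies*
$$\operatorname{dist}(d,y)\ge2\lambda\sqrt{a(y)b(y)}.$$
*If all $y_e$ lie in $[1/R,R]$, then also $\operatorname{dist}(d,y)\le\lambda(a(y)+b(y)+1)$.*

*Proof.* The weighted pairs contribute at least $\lambda(a(y)+b(y))$, which gives the first bound. If all $y_e\in[1/R,R]$, each nonzero term $\lambda a_ey_e$ or $\lambda b_e/y_e$ is at least 1, so it equals the distortion of $e$. The remaining pairs contribute at most $n^2R\le\lambda$. □

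Let $\delta_t=2^td_{\min}$, and let $K\ge0$ be the least integer with $\delta_K\ge d_{\max}$. For $1\le t\le K$, the variable $x^t_e$ is meant to indicate that $u_e\ge\delta_t$, and we call $x^t$ *layer* $t$. Put $x^0_e=1$, $x_e^{K+1}=0$, and
$$f_e=\sum_{t=0}^K\delta_tx_e^t,\qquad g_e=\sum_{t=1}^{K+1}(1-x_e^t)/\delta_t.$$
These stand for $u_e$ and $1/u_e$. The relaxation is

$$\min\ \sum_e\,(f_e/d_e+d_eg_e)\tag{1}$$
$$0\le x^t_{ij}\le1,\quad x^t_{ij}\le x^t_{il}+x^t_{lj},\qquad\forall i,j,l\in V,\ 1\le t\le K,\tag{2}$$
$$x^t\text{ is a matrix of squared Euclidean distances},\qquad 1\le t\le K.\tag{3}$$

This semidefinite program has polynomial size.

**Lemma 3.** *The optimum of (1)–(3) is at most 5 times that of* Closest-Ultrametric$^\times$.

*Proof.* Let $u$ be optimal. Applying a positive nondecreasing function to all $u_e$ preserves the ultrametric inequality. So we may assume $d_{\min}\le u_e\le d_{\max}$, and rounding each $u_e$ up to the nearest $\delta_t$ gives an ultrametric $u'\le2u$. The indicator $x^t$ of $u'_e\ge\delta_t$ is the 0-1 metric of a partition, so it satisfies (2) and (3). Finally, $f_e\le2u'_e\le4u_e$ and $g_e\le1/u'_e\le1/u_e$. □

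## 3. $O(\log^{1/4}n)$-approximation for ultrametrics

### 3.1. Unrestricted approximation (Closest-Ultrametric$^\times$)

A *$\zeta$-rounding* of a layer $x$ is a random partition of $V$ that separates each pair $e$ with probability at most $\zeta x_e$, and with probability at least $3/4$ if $x_e\ge1/2$.

**Lemma 4.** *A layer satisfying (2) and (3) has an $O(\sqrt{\log n})$-rounding that can be sampled in polynomial time.*

*Proof.* By [9, Theorem 3.1 and Lemma 3.5], for some $\omega=\Omega(1/\sqrt{\log n})$ there is a map $\varphi:V\to\mathbb R^n$ such that $\|\varphi(i)-\varphi(j)\|\le x_{ij}$ for all pairs, and $\|\varphi(i)-\varphi(j)\|\ge\omega$ whenever $x_{ij}\ge1/2$. These conditions are linear in the Gram matrix, so semidefinite programming finds such a map.

Take a standard Gaussian vector $\xi$ and an independent uniform $\theta\in[0,1]$. Partition $V$ according to the value of $\lfloor4\langle\xi,\varphi(i)\rangle/\omega+\theta\rfloor$. A pair $e$ is separated with probability at most $4x_e/\omega$. If $x_e\ge1/2$, it stays together only when a certain standard normal variable has absolute value below $1/4$. This has probability less than $1/4$. □

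**Proposition 5.** *Given a $\zeta$-rounding of every layer of $x$, where $\zeta\ge1$, we can sample an ultrametric whose expected distortion is at most $8\sqrt\zeta$ times the value of (1).*

*Proof.* Round layers $1,\dots,K$ independently, and use the partition into singletons for layer 0. Let $u_e$ be the largest $\delta_t$ such that layer $t$ separates $e$. This is a maximum of ultrametrics, hence an ultrametric. Moreover $\mathbb E\,u_e\le\zeta f_e$.

Fix $e$, and let $\tau$ be the largest index such that $x^t_e\ge1/2$ for all $t\le\tau$. Since $x_e^{\tau+1}<1/2$, we have $g_e\ge1/(4\delta_\tau)$. The event $u_e\le\delta_{\tau-i}$ requires all of layers $\tau-i+1,\dots,\tau$ to keep $e$ together, so it has probability at most $4^{-i}$. Therefore
$$\mathbb E\,\frac1{u_e}\le\sum_{i=0}^{\tau}\frac{4^{-i}}{\delta_{\tau-i}}\le\frac2{\delta_\tau}\le8g_e.$$
Output $u/\sqrt\zeta$ and apply Observation 1. □

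Combining this with Lemmas 3 and 4 proves our first result.

**Theorem 6.** *There is a randomized $O(\log^{1/4}n)$-approximation algorithm for* Closest-Ultrametric$^\times$.

### 3.2. Inapproximability

A *$(1-\varepsilon,\beta)$-approximation* for Multicut disconnects at least a $1-\varepsilon$ fraction of the terminal pairs, and pays at most $\beta$ times the least cost of disconnecting all of them.

**Proposition 7.** *An $\alpha$-approximation for* Closest-Ultrametric$^\times$ *yields a $(1-\varepsilon,4\alpha^2/\varepsilon)$-approximation for* Multicut*, for every $\varepsilon\in(0,1)$.*

*Proof.* Consider an instance with positive integer costs, terminal pairs $\mathcal T$, and optimum $C\ge1$. After subdividing the edges, no terminal pair is an edge. Apply Lemma 2 with $a$ equal to the costs, $b_e=1/|\mathcal T|$ on $\mathcal T$, and $R=|\mathcal T|+\sum_ea_e$.

Take the components left by an optimal multicut. Use distance $C^{-1/2}$ between components and $1/R$ inside them. This ultrametric has distortion at most $\lambda(2\sqrt C+2)\le4\lambda\sqrt C$. So the algorithm returns $u$ with $a(u)b(u)\le4\alpha^2C$.

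Delete all edges with $u_e\ge\varepsilon/b(u)$. This costs at most $a(u)b(u)/\varepsilon$. By the ultrametric inequality, a terminal pair that remains connected has $u_e<\varepsilon/b(u)$. By Markov's inequality, at most an $\varepsilon$ fraction of $\mathcal T$ has this property. □

Chawla et al. [14] proved that, for a fixed $\varepsilon>0$ and under the Unique Games Conjecture, $(1-\varepsilon,\beta)$-approximation is NP-hard for every constant $\beta$. Under that conjecture, Closest-Ultrametric$^\times$ is therefore NP-hard to approximate within any constant.

### 3.3. Integrality gap

Dropping (3) leaves a linear program. When all $d_e$ are powers of 2, its objective agrees up to constant factors with objective (15) of [3]. The program in [3] also requires $x^t\ge x^{t+1}$, which our fractional solution below satisfies. The next result thus applies to both programs.

**Proposition 8.** *The worst-case ratio between the optimum of* Closest-Ultrametric$^\times$ *and that of (1)–(2) is $\Theta(\sqrt{\log n})$.*

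*Proof.* Every $n$-point metric $x$ has a random partition into parts of diameter less than $1/2$ that separates each pair $e$ with probability $O(\log n)x_e$ [15]. Proposition 5 gives the upper bound.

For the lower bound, let $H$ be a 3-regular expander on $n$ nodes, with $n$ a large power of 2. Put $r=\lfloor\frac12\log n\rfloor$, and call a pair *far* if its distance in $H$ is at least $r$. At least $n^2/4$ pairs are far. Apply Lemma 2 with $a_e=1/n$ on edges, $b_e=1/n^2$ on far pairs, and $R=n^2$.

For an ultrametric $u$, the relation $u_{ij}<1/(8b(u))$ defines a partition that keeps at most $n^2/8$ far pairs together. It separates at least $n^2/8$ pairs, so by expansion it cuts $\Omega(n)$ edges. Hence $a(u)b(u)=\Omega(1)$, and the distortion is $\Omega(\lambda)$.

Now set $x^t_e=1$ if $\delta_t\le r^{-1/2}$, and $x^t_e=0$ if $\delta_t>r^{1/2}$. In between, set $x_e^t=\min\{1,H_e/r\}$, where $H_e$ is the distance in $H$. Then $f_e,g_e\le2\sqrt r$ for all pairs, $f_e\le4/\sqrt r$ on edges, and $g_e\le2/\sqrt r$ on far pairs. The value of (1) is $O(\lambda/\sqrt r+n^2\sqrt r)=O(\lambda/\sqrt r)$. □

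## 4. Tree metrics

### 4.1. Approximation (Closest-Tree$^\times$ and Closest-Tree$^\times_\geqslant$)

**Theorem 9.** *There are randomized approximation algorithms with ratio $O(\sqrt{\log n})$ for* Closest-Tree$^\times$ *and $O(\log n)$ for* Closest-Tree$^\times_\geqslant$.

*Proof.* Minimize the convex function $A(y)+B(y)$ over all metrics $y$, subject to $y\ge d$ in the non-contractive model. The minimum is at most twice the optimal distortion. By [10], we can sample an ultrametric $u\ge y$ with $\mathbb E\,u_e\le\zeta y_e$ for all $e$, where $\zeta=O(\log n)$. Then $\mathbb E\,A(u)\le\zeta A(y)$ and $B(u)\le B(y)$. Output $u$ in the non-contractive model. In the unrestricted model, output $u/\sqrt\zeta$ and apply Observation 1. □

The rest of this section proves the matching lower bounds on the exponents.

### 4.2. The reduction

Petrank [16] (see also [13]) proved that, for some constant $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from *$\gamma$-far* graphs. In the latter, every assignment of three colors leaves at least a $\gamma$ fraction of the edges monochromatic.

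Let $G$ be an instance with $N$ vertices, none isolated. A *random edge* $(v,w)$ is a uniform edge with a uniform orientation, and $\pi$ denotes the law of either endpoint. Put $q=\lceil32/\gamma\rceil$. Let $k$ be a power of 2, sufficiently large in terms of $q$, and put $m=k^2$. Implicit constants depend only on $\gamma$.

An index $i\in\{1,\dots,m\}$ is *active* if $k<i\le m-k$ and $q\nmid i$. At most a $2/q$ fraction of the indices are inactive. The *phase* of $i$ is $\lceil i/q\rceil\bmod3$. We write $i\sim i'$ if both indices are active and have the same phase.

**Cells.** Each *cell* $Q$ has a depth and two *ends* $s_Q,t_Q$. We start from one root cell of depth 0. For each cell $Q$ of depth $j<k$ and each vertex $v$ of $G$, create a *strand*
$$s_Q=z_0,\ z_1,\ \dots,\ z_m=t_Q$$
whose $m-1$ inner points are new. For $1\le i\le m$, the *child* $Q(v,i)$ is a cell of depth $j+1$ with ends $z_{i-1},z_i$. Cells of depth $k$ are *leaves*. Let $V$ be the set of all points created. Then $n=\Theta((Nm)^k)$, so
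$$\log n=\Theta(k\log(Nk)).\tag{4}$$

A *descent* from a cell repeatedly moves to the child indexed by $(v,i)$, with $v$ drawn from $\pi$ and $i$ independent and uniform, until it reaches a leaf. Let $Q_0,\dots,Q_k$ be a descent from the root. Let $J$ be independent of it and uniform in $\{0,\dots,k/2-1\}$.

For a tree metric $T$ on $V$ and a cell $Q$ of depth $j$, put
$$|Q|=T(s_Q,t_Q),\qquad\ell(Q)=m^j|Q|.$$
The triangle inequality along each strand shows that $\ell(Q_0),\dots,\ell(Q_k)$ is a submartingale. Let $\bar\ell(Q)$ be the expected value of $\ell$ at the leaf reached by a descent from $Q$. Thus $\ell(Q)\le\bar\ell(Q)$.

**Conflicts.** For a cell $Q$ of depth $j<k/2$, define a random variable $D_Q$ as follows. Choose a random edge $(v,w)$ and independent uniform indices $i,i'$. Run independent descents from $Q(v,i)$ and $Q(w,i')$, ending at leaves $L$ and $L'$. Set $D_Q=T(s_L,s_{L'})$ if $i\sim i'$, and $D_Q=\infty$ otherwise.

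The pairs $\{s_L,s_{L'}\}$ that can arise with $i\sim i'$ are the *conflict pairs* of $Q$. The two points of such a pair lie under different strands of $Q$ and are not ends of $Q$. Hence the pair determines $Q$, and it is not the pair of ends of any cell.

**Instances.** Define the *energy* of a cell $Q$ of depth $j<k/2$ by
$$\mathcal E(Q)=\frac{\log k}{\ell(Q)}+m^{-j}\,\mathbb E\,\frac1{D_Q},$$
and set
$$a(T)=\mathbb E\,\ell(Q_k),\qquad b(T)=\mathbb E\,\mathcal E(Q_J).$$
Expanding the expectations gives $a(T)=\sum_ea_eT_e$ and $b(T)=\sum_eb_e/T_e$, for rational weights that do not depend on $T$. Their supports are disjoint. They are computable in time $n^{O(1)}$, and the nonzero ones are at least $n^{-O(1)}$.

Let $R\ge m^k$ be a sufficiently large fixed power of $n$. Lemma 2 gives a number $\lambda$ and an instance $d$ of Closest-Tree$^\times$. We also define an instance of Closest-Tree$^\times_\geqslant$:
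$$d'_e=\begin{cases}1/(\lambda a_e),&e\text{ is the pair of ends of a leaf},\\ m^{-j},&e\text{ is the pair of ends of a cell of depth }j<k/2,\\ m^{-j-1},&e\text{ is a conflict pair of a cell of depth }j<k/2,\\ m^{-k},&\text{otherwise.}\end{cases}$$

### 4.3. Colorable graphs

**Proposition 10.** *If $G$ is 3-colorable, then the optimum for $d$ is $O(\lambda\sqrt{\log k})$ and the optimum for $d'$ is $O(\lambda)$.*

*Proof.* Let $c$ be a proper coloring with values in $\{0,1,2\}$. We assign an interval of the real line to each cell, and place the ends of the cell at its endpoints. The root gets an interval of length $e^{4q}$.

Suppose that $Q$ has an interval of length $m\sigma$. For each $v$, divide this interval among $Q(v,1),\dots,Q(v,m)$, in order. The first $k$ children get length $(1+qc(v)/k)\sigma$, the last $k$ get length $(1-qc(v)/k)\sigma$, and the others get length $\sigma$. Since $(1-2q/k)^k\ge e^{-4q}$ and $(1+2q/k)^k\le e^{2q}$, every cell of depth $j$ gets length between $m^{-j}$ and $e^{6q}m^{-j}$.

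Attach each point to its position on the line by a pendant edge of length $m^{-k}/2$. The resulting tree metric $T$ has values in $[m^{-k},O(1)]$, and $1\le\ell(Q)=O(1)$ for every cell. In particular, $a(T)=O(1)$.

Consider a conflict pair of a cell $Q$ of depth $j$, arising from $(v,i)$ and $(w,i')$. Put $p=i+qc(v)$ and $p'=i'+qc(w)$. Measured from $s_Q$, the two children occupy $[(p-1)\sigma,p\sigma]$ and $[(p'-1)\sigma,p'\sigma]$, where $\sigma\ge m^{-j-1}$.

As $i\sim i'$ and $c(v)\ne c(w)$, we have $\lceil p/q\rceil\ne\lceil p'/q\rceil$. Neither $p$ nor $p'$ is divisible by $q$, so a multiple of $q$ lies strictly between them. Thus $|p-p'|\ge2$, and the conflict pair has distance at least
$$(|p-p'|-1)\sigma\ \ge\ \tfrac12|p-p'|\,m^{-j-1}\ \ge\ m^{-j-1}.\tag{5}$$
For fixed $v,w,i$, each value of $p-p'$ comes from at most one $i'$. Hence
$$m^{-j}\,\mathbb E\,\frac1{D_Q}\le\frac1m\sum_{2\le|\Delta|\le2m}\frac{2m}{|\Delta|}=O(\log k).$$
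So $b(T)=O(\log k)$. Lemma 2, applied to $\sqrt{\log k}\;T$, proves the first claim.

For the second, (5) and the bound $1/(\lambda a_e)\le1/R\le m^{-k}$ show that $T\ge d'$. The distortion of $T$ is at most $\lambda a(T)+O(n^2m^k)=O(\lambda)$. □

### 4.4. Graphs that are far from colorable

Assume that $G$ is $\gamma$-far. Fix any tree metric $T$ with positive distances, and write $a=a(T)$ and $b=b(T)$.

Let $Q$ have depth less than $k/2$, and let $0\le r\le k/2$ be an integer. We call $Q$ *$r$-steady* if the cell $P$ reached after $r$ steps of a descent from $Q$ satisfies
$$\mathbb E\,|\ell(P)-\ell(Q)|\le\ell(Q)/q.$$
Every such $Q$ is 0-steady. We will charge unsteady cells to $a$ and steady cells to $b$.

**Lemma 11.** *For every $\Lambda>0$ and every integer $0\le r\le k/2$,*
$$\Pr\big[\Lambda\le\ell(Q_J)<2\Lambda\text{ and }Q_J\text{ is not }r\text{-steady}\big]\le\frac{72q^2ra}{k\Lambda}.$$

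*Proof.* For $z\ge0$, the function $\Phi(z)=z^2/(z+\Lambda)$ is nondecreasing and satisfies $0\le\Phi(z)\le z$. A direct calculation gives
$$\Phi(z')-\Phi(z)=\Phi'(z)(z'-z)+\frac{\Lambda^2(z'-z)^2}{(z'+\Lambda)(z+\Lambda)^2}.$$
Take $z=\ell(Q_j)$ and $z'=\ell(Q_{j+r})$, and condition on $Q_j$. The first term on the right has non-negative expectation by the submartingale property. The second is always non-negative.

If $\Lambda\le z<2\Lambda$, the second term is at least $\psi(|z'-z|)$, where $\psi(s)=s^2/(9(3\Lambda+s))$ is convex and increasing. If also $Q_j$ is not $r$-steady, Jensen's inequality bounds its expectation below by $\psi(\Lambda/q)\ge\Lambda/(36q^2)$.

Let $F_j=\mathbb E\,\Phi(\ell(Q_j))\in[0,a]$, and let $p$ be the probability in the statement. Summing over $j<k/2$ gives
$$\frac k2\cdot p\cdot\frac\Lambda{36q^2}\le\sum_{j<k/2}(F_{j+r}-F_j)=\sum_{i<r}(F_{k/2+i}-F_i)\le ra.\qquad\square$$

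The next lemma is the only place where we use that $T$ comes from a tree.

**Lemma 12** (Collisions)**.** *Let $Q$ have depth $j<k/2$ and satisfy $\bar\ell(Q)\le k\,\ell(Q)$. Suppose that $Q$ is $r$-steady, where $1\le r\le k/2$. Put $C=2q+5$. Then for every integer $h$ with $1\le h\le m^r/k$,*
$$\Pr\big[D_Q\le C|Q|/h\big]\ge\frac\gamma{8h}.$$

*Proof.* For a cell $P$ below $Q$, let $\mu_v(P)$ be the probability that a descent from $Q$ visits $P$, given that its first step uses strand $v$.

A *route* for $v$ is generated as follows. Start from the list $Q(v,1),\dots,Q(v,m)$. Then, $r-1$ times, replace each cell of the list by its $m$ children along a strand drawn independently from $\pi$. The final list has $m^r$ cells, and it contains a given cell $P$ of depth $j+r$ with probability $m^r\mu_v(P)$.

View the tree defining $T$ as a union of line segments. The *path* of a cell is the tree path between its ends. Let $\Gamma$ be the path of $Q$. The paths of the cells in a route form a walk from $s_Q$ to $t_Q$, so they cover $\Gamma$.

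*A random coloring.* Divide $\Gamma$ into $h$ intervals of equal length, and choose one of them, $I$, uniformly. Given $I$, do the following independently for each vertex $v$ of $G$.

1. Choose a uniform point $p_v\in I$ and, independently, a route for $v$.
2. Let $P_v$ be the first cell of the route whose path contains $p_v$.
3. Run a descent from $P_v$, ending at a leaf $L_v$.
4. Let $Q(v,i_v)$ be the child of $Q$ above $L_v$, and color $v$ with the phase of $i_v$.

Unconditionally, $p_v$ is uniform on $\Gamma$ and independent of the route. It lies on the path of a given cell $P$ with probability at most $|P|/|Q|$. Therefore
$$\Pr[P_v=P]\le m^r\mu_v(P)\frac{|P|}{|Q|}=\mu_v(P)\frac{\ell(P)}{\ell(Q)}.\tag{6}$$

Call $v$ *good* if
$$\text{(i) }\ell(P_v)\le2\ell(Q),\qquad\text{(ii) }i_v\text{ is active},\qquad\text{(iii) }T(s_{P_v},s_{L_v})\le q|Q|/h.$$
By (6), every leaf $L$ satisfies
$$\Pr[L_v=L\text{ and (i) holds}]\le2\mu_v(L).\tag{7}$$

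*Most vertices are good.* Draw $v$ from $\pi$. We have $z\le2|z-1|$ for $z>2$. So (6) and steadiness show that (i) fails with probability at most $2/q$.

Now consider an ordinary descent from $Q$, which reaches $P$ after $r$ steps and ends at $L$. Its first index is inactive with probability at most $2/q$.

Given $P$, we can generate $L$ by expanding $P$ along random strands all the way to the leaves, and then picking a uniform member of the resulting list. By the triangle inequality, $T(s_P,s_L)$ is at most the total length of the cells in this list. That total has expectation $m^{-j-r}\bar\ell(P)$. Averaging over $P$,
$$\mathbb E\,T(s_P,s_L)\le m^{-j-r}\bar\ell(Q)\le k|Q|/m^r\le|Q|/h.$$
So the ordinary descent violates (iii) with probability at most $1/q$. Using (7), we conclude that $v$ fails to be good with probability at most
$$2/q+2(2/q+1/q)=8/q\le\gamma/4.$$

*Monochromatic edges give collisions.* Draw a random edge $(v,w)$ independently of the coloring. It is monochromatic with probability at least $\gamma$. So with probability at least $\gamma/2$, both endpoints are good and $i_v\sim i_w$.

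For a good $v$, condition (i) gives $|P_v|\le2|Q|/m^r\le2|Q|/h$. With (iii), this puts $s_{L_v}$ within distance $(q+2)|Q|/h$ of $p_v$. Since $p_v,p_w\in I$, two good vertices satisfy $T(s_{L_v},s_{L_w})\le C|Q|/h$.

It remains to compare this experiment with the one defining $D_Q$. Put $\nu_{v,I}(L)=\Pr[L_v=L,\ v\text{ good}\mid I]$. By (7), $\sum_I\nu_{v,I}(L)\le2h\mu_v(L)$. For $v\ne w$, conditional independence gives
$$\Pr[L_v=L,\ L_w=L',\ v,w\text{ good}]=\frac1h\sum_I\nu_{v,I}(L)\,\nu_{w,I}(L')\le4h\,\mu_v(L)\mu_w(L').$$
Sum over the pairs $(L,L')$ whose indices in $Q$ satisfy $i\sim i'$ and for which $T(s_L,s_{L'})\le C|Q|/h$. Averaging over the random edge then yields $\gamma/2\le4h\Pr[D_Q\le C|Q|/h]$. □

**Corollary 13.** *There is a constant $c_1>0$ with the following property. If a cell $Q$ of depth less than $k/2$ is $r$-steady, where $0\le r\le k/2$, and $\bar\ell(Q)\le k\,\ell(Q)$, then*
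$$\mathcal E(Q)\ge c_1(r+1)\log k\,/\,\ell(Q).$$

*Proof.* For $r=0$, use the first term of the energy. For $r\ge1$, we have $m^r/k=k^{2r-1}$, and Lemma 12 gives
$$\mathbb E\,\frac{C|Q|}{D_Q}\ge\sum_{h=1}^{k^{2r-1}}\Pr\Big[\frac{C|Q|}{D_Q}\ge h\Big]\ge\frac\gamma8(2r-1)\ln k.$$
Dividing by $C\ell(Q)$ bounds the second term of the energy as required. □

**Proposition 14.** *If $G$ is $\gamma$-far, then the optimum for $d$ is $\Omega(\lambda\sqrt k)$ and the optimum for $d'$ is $\Omega(\lambda k)$.*

*Proof.* For the first claim, by Lemma 2 it suffices to show $ab=\Omega(k)$. We may assume $ab\le k$.

Call $Q$ *typical* if $\ell(Q)\ge4a/k$ and $\bar\ell(Q)\le4a$. A typical cell has $\bar\ell(Q)\le k\,\ell(Q)$ and $\ell(Q)\le4a$. We know that $\mathbb E\,\bar\ell(Q_J)=a$ and $\mathbb E[1/\ell(Q_J)]\le b/\log k$. By Markov's inequality, $Q_J$ is typical with probability at least $1-\frac14-\frac4{\log k}\ge\frac12$.

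For $\Lambda=2^i\cdot4a/k$ with $0\le i\le\log k$, let $p_\Lambda$ be the probability that $Q_J$ is typical and $\Lambda\le\ell(Q_J)<2\Lambda$. Then $\sum_\Lambda p_\Lambda\ge1/2$. Put
$$r_\Lambda=\Big\lfloor\frac{p_\Lambda k\Lambda}{144q^2a}\Big\rfloor\le\frac k2.$$
By Lemma 11, with probability at least $p_\Lambda/2$ the cell $Q_J$ is typical, satisfies $\Lambda\le\ell(Q_J)<2\Lambda$, and is $r_\Lambda$-steady. Corollary 13 and the Cauchy–Schwarz inequality give
$$b\ge\sum_\Lambda\frac{p_\Lambda}2\cdot\frac{c_1(r_\Lambda+1)\log k}{2\Lambda}\ge\frac{c_1k\log k}{576q^2a}\sum_\Lambda p_\Lambda^2\ge\frac{c_1k\log k}{576q^2a}\cdot\frac1{4(1+\log k)}.$$
Thus $ab=\Omega(k)$.

For the second claim, suppose $T\ge d'$. Its distortion is at least $\lambda a$, so we may assume $a\le k/4$. Every cell $Q$ of depth $j<k/2$ now has $\ell(Q)\ge1$. If also $\bar\ell(Q)\le4a$, then $\ell(Q)\le k$ and $\bar\ell(Q)\le k\,\ell(Q)$.

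Such a cell cannot be 3-steady. Otherwise Lemma 12, with $h=k^5$, would give a conflict pair of $Q$ at distance at most
$$Ckm^{-j}/k^5=Cm^{-j-2}<m^{-j-1},$$
contrary to $T\ge d'$. By Markov's inequality, $Q_J$ therefore fails to be 3-steady with probability at least $3/4$. Summing Lemma 11 over $\Lambda=1,2,4,\dots$ gives $3/4\le432q^2a/k$. Hence $a=\Omega(k)$. □

### 4.5. Inapproximability

Propositions 10 and 14 give a gap of $\Omega(\sqrt{k/\log k})$ in the unrestricted model and $\Omega(k)$ in the non-contractive model. It remains to choose $k$.

**Theorem 15.** *The following hold for* Closest-Tree$^\times$ *and* Closest-Tree$^\times_\geqslant$.

1. *Both are NP-hard to approximate within any constant.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\operatorname{polylog}n})$, they cannot be approximated within $\log^{1/2-\varepsilon}n$ and $\log^{1-\varepsilon}n$, respectively, for any fixed $\varepsilon>0$.*
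3. *Unless $\mathsf{NP}\subseteq\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$, they cannot be approximated within $o(\sqrt{\log n}/\log\log n)$ and $o(\log n/\log\log n)$, respectively.*

*Parts 2 and 3 hold for randomized algorithms if $\mathsf{DTIME}$ is replaced by $\mathsf{BPTIME}$.*

*Proof.* An algorithm whose ratio is a sufficiently small multiple of the gap distinguishes colorable from $\gamma$-far graphs in time $n^{O(1)}$. If the algorithm is randomized, it does so with bounded error, by Markov's inequality. We apply (4) with three choices of $k$.

For part 1, take $k$ to be a large constant, so that $n$ is polynomial in $N$.

For part 2, take $k=\Theta(\log^sN)$ for a constant $s>1/\varepsilon$. Then $n$ is quasi-polynomial in $N$ and $k=\Theta((\log n)^{s/(s+1)})$. Both gaps grow faster than the stated ratios.

For part 3, take $k=\Theta(N^\varepsilon)$ for an arbitrary fixed $\varepsilon>0$. Then $n=2^{O(N^\varepsilon\log N)}$ and $k=\Theta_\varepsilon(\log n/\log\log n)$. The gaps are $\Omega_\varepsilon(\sqrt{\log n}/\log\log n)$ and $\Omega_\varepsilon(\log n/\log\log n)$. □

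**Corollary 16.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(2^{\operatorname{polylog}n})$, and fix $0<\varepsilon<1/4$. No polynomial-time reduction from* Closest-Tree$^\times$ *to* Closest-Ultrametric$^\times$ *preserves approximation ratios up to a factor $O(\log^{1/4-\varepsilon}n)$. In particular, none preserves them up to a constant.*

*Proof.* Our hard instances have encoding length $n^{O(1)}$, so the reduction would produce ultrametric instances on $n^{O(1)}$ points. With Theorem 6, it would achieve ratio $O(\log^{1/2-\varepsilon}n)$ on the hard instances. The proof of Theorem 15 rules this out. □

## 5. Open problems

We have not determined the best exponent for ultrametrics. By Proposition 7, a ratio $o(\log^{1/4}n)$ would give a $(1-\varepsilon,o(\sqrt{\log n}))$-approximation for Multicut. Is the gap of (1)–(3) really of order $\log^{1/4}n$?

Corollary 16 concerns only the unrestricted model. Is there a constant-loss reduction in the non-contractive model? By Theorem 15, it would imply nearly logarithmic hardness for Closest-Ultrametric$^\times_\geqslant$. Finally, a factor of $\log\log n$ separates Theorem 9 from part 3 of Theorem 15.
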